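# Recovering the Conditional Independence Graph From the Functional Additive Precision Operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Graphical models based on additive conditional independence need only one kernel per vertex, but their target is generally not the conditional independence graph. We prove that, after thresholding, the two targets nearly coincide in well-conditioned networks of high degree. Consider a pairwise Markov network of random functions whose additive variance operator stays bounded when the vertices are reweighted. Its functional additive precision operator equals minus the true interaction operator, plus a discrepancy whose rows are bounded in $\ell^q$ for some $q<2$. Nothing is assumed about the cycles of the graph or the dimension of the function spaces. If the degrees are at most $d$ and the edges have comparable strength $\lambda$, thresholding therefore misclassifies only $O(d^{q/2})$ pairs at each vertex, up to the largest admissible strength $\lambda\asymp d^{-1/2}$. It makes no mistakes when $\lambda\le cd^{-2/3}$, and the exponent $2/3$ is sharp. A convex estimator attains these guarantees with a sample size polynomial in $d/\lambda$ and logarithmic in the number of vertices.

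**KEYWORDS**

Additive conditional independence; Additive precision operator; Helffer–Sjöstrand representation; Markov random field; Reproducing kernel Hilbert space; Spectral independence

## 1. Introduction

Networks whose vertices carry random functions are common in neuroimaging, where each brain region contributes a curve and one asks which regions interact directly. Direct interaction is formalized by conditional independence (CI). For Gaussian random functions, CI can be read from an inverse covariance (Qiao, Guo, and James 2019). The Gaussian model, however, excludes nonlinear and heteroscedastic dependence.

Li and Solea (2018) removed the Gaussian assumption by using the additive conditional independence (ACI) of Li, Chun, and Zhao (2014). For a vector of random functions $X=(X^1,\dots,X^p)$, they formed the correlation operator of the additive functions $g_1(X^1)+\cdots+g_p(X^p)$. Its inverse $\Theta$, the functional additive precision operator (FAPO), satisfies

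$$X^i\perp\!\!\!\perp_A X^j\mid X^{-(i,j)}\quad\Leftrightarrow\quad\Theta_{ij}=0 .$$

They estimated a graph by thresholding the blocks of $\Theta$, which requires no multivariate kernel. This leaves a basic question: what does that graph say about CI?

The known answers concern special structures. The two articles above treat Gaussian copulas, for which ACI with unrestricted additive functions implies CI. Loh and Wainwright (2013) proved that the inverse covariance of vertex indicators is supported on the graph when the graph has singleton separators. Tao, Li, and Xue (2021) obtained equivalence for symmetric Ising models under a linear conditional mean condition, which holds at vertices of very small degree, and gave a counterexample on five vertices. Meng, Obuchi, and Kabashima (2023) studied tree-like Ising models. These results suggest that high degrees and many cycles drive ACI and CI apart. Recent functional methods accordingly pursue CI by other means, such as sufficient dimension reduction (Kim and Li 2026).

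Statistical physics suggests otherwise. Mean-field calculations predict that the inverse covariance of a weakly coupled spin system reveals its couplings (Kappen and Rodríguez 1998; Opper and Winther 2001), and this prediction underlies a standard method for finding protein contacts (Morcos et al. 2011). Versions of it have been proved for the Sherrington–Kirkpatrick model, with binary spins and independent Gaussian couplings (Brennecke et al. 2022; El Alaoui and Gaitonde 2024). Those results are stated in global matrix norms and rely on the randomness of the couplings.

In this article, we answer the question for deterministic interactions, arbitrary graphs, and arbitrary state spaces. Let $J_{ij}$ be the operator that generates the interaction between $X^i$ and $X^j$. Let $\Psi_{ij}$ be its $L_2$ version, which vanishes exactly when CI holds. Under bounds analogous to the eigenvalue conditions for Gaussian graphical models, we show that for some $q<2$ and every vertex $i$,

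$$\Big(\sum_{j\ne i}\|\Theta_{ij}+\Psi_{ij}\|^q\Big)^{1/q}\le M\Big(\sum_{j\ne i}\|J_{ij}\|^2\Big)^{1/2}. \tag{1}$$

Neither $q$ nor $M$ depends on $p$, the graph, or the function spaces.

The force of (1) lies in the gap between its two exponents. A signal spread over $d$ comparable edges can be obscured at only $O(d^{q/2})$ places. This remains true when the combined effect of the neighbors is of order one, so that the regression of a vertex on the others is not approximately additive. We also determine the range of edge strengths in which recovery is exact, and give a finite-sample guarantee.

Pairwise networks can also be learned by fitting their conditional distributions or scores; see Sun, Kolar, and Xu (2015), Shah, Shah, and Wornell (2021), Chandrasekaran and Klivans (2024), and, for functional data, the preprint arXiv:2612.31809. Those methods use statistics of three or more vertices at a time. The estimator studied here uses only the covariance operators between pairs of vertices.

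Section 2 sets out the model. In Section 3, we derive an exact decomposition of the FAPO. In Section 4, we use it to compare ACI with CI, and we examine sharpness. Section 5 treats estimation, and Section 6 discusses limitations. The lemmas are stated in the main text, and all proofs are in the Supplementary Materials that follow it.

## 2. Functional Markov Networks and Their Additive Operators

### 2.1. The Model

Let $\mathrm V=\{1,\dots,p\}$ with $p\ge2$. For $i\in\mathrm V$, let $X^i$ take values in a separable Hilbert space $\mathcal H_i$. Let $\kappa_i$ be a measurable positive definite kernel on $\mathcal H_i$ with $\kappa_i(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathfrak M_i$. The Gaussian radial basis kernel is an example. Write

$$\phi_i(x)=\kappa_i(\cdot,x),\qquad \mathfrak M=\oplus_i\mathfrak M_i,\qquad \phi(x)=(\phi_1(x^1),\dots,\phi_p(x^p)).$$

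We use only that $\phi_i$ maps measurably into the unit ball of a separable Hilbert space, so Ising and Potts models are included.

Let $J=\{J_{ij}\}$ be a bounded self-adjoint matrix of operators on $\mathfrak M$ with $J_{ii}=0$. Let $\nu_1,\dots,\nu_p$ be arbitrary probability measures, called the *base measures*. We assume that $X$ has the law

$$P(dx)\propto\exp\Big\{\sum_{i<j}\langle\phi_i(x^i),J_{ij}\phi_j(x^j)\rangle\Big\}\prod_i\nu_i(dx^i). \tag{2}$$

Both $J$ and the base measures are unknown.

### 2.2. Precision and Interaction Operators

Let $P_i$ be the law of $X^i$, let $\mathfrak L_i$ be the space of mean-zero functions in $L_2(P_i)$, and let $\mathfrak L=\oplus_i\mathfrak L_i$. For $g\in\mathfrak L$, put

$$g(X)=\sum_ig_i(X^i),\qquad \|g\|_r=\Big(\sum_i\|g_i\|^r\Big)^{1/r},$$

where $\|g_i\|$ is the $L_2(P_i)$ norm. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. Define $\Phi:\mathfrak M\to\mathfrak L$ by $(\Phi b)_i=\Phi_ib_i=\langle b_i,\phi_i-E\phi_i\rangle$.

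**Definition 1.** The additive correlation operator $C$ on $\mathfrak L$ is given by $\langle g',Cg\rangle=\operatorname{cov}\{g'(X),g(X)\}$. The FAPO is $\Theta=C^{-1}$. The *interaction operator* is $\Psi=\Phi J\Phi^*$, and the *discrepancy* is $\Delta=\Theta+\Psi$.

Invertibility of $C$ is proved in Proposition 2. Li and Solea (2018) define $C$ and $\Theta$ in an RKHS geometry. When their RKHS is dense in $L_2(P_i)$ modulo constants, their operators differ from ours by a block-diagonal unitary map, so all block norms agree.

The block $\Psi_{ij}$ is the integral operator whose kernel is the doubly centered $(i,j)$th potential in (2). The conditional density of $(X^i,X^j)$ given the other vertices factorizes exactly when that potential is additive. Hence

$$X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}\quad\Leftrightarrow\quad\Psi_{ij}=0 .$$

The edge set of the CI graph is $\mathrm E=\{(i,j):\Psi_{ij}\neq0\}$.

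### 2.3. Assumptions

Fix $K\ge1$, and let $s_i=(\sum_j\|J_{ij}\|^2)^{1/2}$.

**Assumption 1.** $\|J\|\le K$, and $s_i\le K$ for all $i$.

**Assumption 2.** For every choice of base measures in (2) and every $b\in\mathfrak M$, we have $\operatorname{var}\langle b,\phi(X)\rangle\le K\|b\|^2$.

Assumption 2 bounds the functional additive variance operator uniformly over reweightings of the vertices. It is a form of spectral independence (Anari, Liu, and Oveis Gharan 2020). The next sufficient condition is familiar for Ising models (Bauerschmidt and Bodineau 2019; Eldan, Koehler, and Zeitouni 2022).

**Proposition 1.** If the spectrum of $J$ lies in an interval of length $\omega<1$, then Assumption 2 holds with $K=1/(1-\omega)$.

For example, let all vertices share one kernel, and let $J_{ij}=\pm J_0/\sqrt p$, where $J_0$ is self-adjoint with norm $1/5$. Both assumptions then hold for most sign patterns when $p$ is large, although $\sum_j\|J_{ij}\|$ grows like $\sqrt p$.

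The spectral condition is not necessary. For a ferromagnetic Ising model, Assumption 2 reduces to a bound on the covariance matrix at zero field (Ding, Song, and Sun 2023).

The *tilt* of $P$ by $b\in\mathfrak M$ is the law proportional to $e^{\langle b,\phi\rangle}P$. Tilting changes only the base measures, and so does conditioning on $X^k=x$. Deleting a vertex from (2) amounts to conditioning on it and then tilting. All three operations therefore preserve the assumptions.

From now on, $M\ge1$ denotes a constant that may change from line to line. It depends only on $K$ and on any moment exponent under discussion.

**Lemma 1.** Under Assumptions 1 and 2, $1\le E\exp\langle b,\phi-E\phi\rangle\le\exp(K\|b\|^2/2)$. If $\|b\|\le2K$, then the $k$th marginal of the tilt by $b$ is at most $MP_k$, for every $k$.

## 3. Decomposition of the Additive Precision Operator

In this section we keep Assumption 2. To allow a vertex to be rescaled later, we replace Assumption 1 by

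$$\|J\|\le\tau\le2K,\qquad \sup_x\|\phi_k(x)\|\le\rho_k\le1, \tag{3}$$

where $\tau$ and the $\rho_k$ are positive. In Lemmas 2 through 4, $\mathfrak M$ has finite dimension. No constant depends on this dimension, and Proposition 2 removes the restriction.

### 3.1. Gaussian Augmentation

We use the Hubbard–Stratonovich augmentation, as in Bauerschmidt and Bodineau (2019). Put $N=J+2\tau I$, so that $\tau I\le N\le3\tau I$. Let

$$Y=N\phi(X)+N^{1/2}\xi ,$$

where $\xi$ is standard Gaussian and independent of $X$. The joint law of $(X,Y)$ is proportional to

$$e^{-\langle y,N^{-1}y\rangle/2}\,dy\ \prod_k e^{\langle y_k,\phi_k(x^k)\rangle-\tau\|\phi_k(x^k)\|^2}\nu_k(dx^k).$$

Thus the $X^k$ are independent given $Y$, and the conditional law of $X^k$ involves only $Y_k$. The density of $Y$ is $e^{-U}$, where

$$\nabla^2U=N^{-1}-D,\qquad D(y)=\operatorname{diag}\{\operatorname{var}(\phi_k\mid Y=y)\},\qquad 0\le D\le I .$$

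Let $w_k(x,y)$ be the joint density of $(X^k,Y)$ relative to the product of its marginals.

**Lemma 2.** Let $\gamma=6Ke^{6K^2}$.

1. The law of $Y$, and its conditional law given any event $X^k=x$, satisfy $\operatorname{var}f\le\gamma E\|\nabla f\|^2$. For $r=2,4,8,\dots$, they also satisfy $E|f-Ef|^r\le ME\|\nabla f\|^r$.
2. For each integer $m$, positive or negative, $\sup_{k,x}E\,w_k(x,Y)^m\le M$.

### 3.2. An Exact Identity

Let $\mathfrak V$ be the space of $\mathfrak M$-valued vector fields that are square integrable under $e^{-U}$. Let $\mathfrak G\subseteq\mathfrak V$ be the closure of the gradient fields. It contains the constant fields. Let $Lf=-\operatorname{div}\nabla f+\langle\nabla U,\nabla f\rangle$, acting componentwise on fields, and let $A=L+\nabla^2U$.

We use the representation of Helffer and Sjöstrand (1994). For smooth $U$ with bounded Hessian, $\nabla e^{-tL}=e^{-tA}\nabla$. Together with the Poincaré inequality in Lemma 2, this implies that $\mathfrak G$ reduces $A$, that $A\ge\gamma^{-1}I$ on $\mathfrak G$, and that

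$$\operatorname{cov}\{f(Y),f'(Y)\}=\langle\nabla f,A^{-1}\nabla f'\rangle_{\mathfrak V}. \tag{4}$$

Next we separate the mean of a field from its fluctuation, a device also used for averaged Green functions (Bourgain 2018). Let $Qv=v-Ev(Y)$. On mean-zero fields, define

$$A_0=QAQ=L+N^{-1}-QD .$$

Since the constants lie in $\mathfrak G$, the subspace $Q\mathfrak G$ reduces $A_0$, and $A_0\ge\gamma^{-1}I$ there.

Define a block-diagonal operator $\Gamma$ on $\mathfrak L$ and a contraction $B:\mathfrak L\to\mathfrak G$ by

$$\langle g',\Gamma g\rangle=\sum_kE\operatorname{cov}(g_k',g_k\mid Y),\qquad (Bg)(y)=\nabla_yE\{g(X)\mid Y=y\}.$$

Explicitly, $(Bg)_k(y)=\operatorname{cov}(g_k,\phi_k\mid Y=y)$. Finally, let $\Pi'=B^*A_0^{-1}QB$ and $\Pi=\Gamma+\Pi'$.

**Lemma 3.** Each of $\Gamma$, $\Pi$, and $C$ lies between $M^{-1}I$ and $(1+\gamma)I$. Moreover,

$$\Theta+\Phi N\Phi^*=\Pi^{-1}. \tag{5}$$

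Thus $\Delta$ and $\Pi^{-1}$ have the same off-diagonal blocks.

### 3.3. Bounds Beyond the Hilbert Norm

For $r>2$, neither $\Theta$ nor $\Psi$ need be bounded in $\|\cdot\|_r$ uniformly in $p$. We show that their sum is.

The idea is to measure a mean-zero field by a Schatten norm of its Jacobian. This norm is unitarily invariant, so a dense operator such as $N$ acts boundedly on it. By the Poincaré inequality, it nevertheless controls the individual coordinates of the field. For a bounded field $v$ with bounded continuous Jacobian $\nabla v$, put

$$[v]_r=\big(E\operatorname{tr}\{\nabla v(Y)\nabla v(Y)^*\}^{r/2}\big)^{1/r}.$$

**Lemma 4.** Let $r\in\{4,8,16,\dots\}$, let $v$ be such a field with $Ev(Y)=0$, and let $g\in\mathfrak L$ be bounded. Then

1. $\sum_k\rho_k^{-r}E|\langle\phi_k(X^k),v_k(Y)\rangle|^r\le M[v]_r^r$;
2. $[QBg]_r\le M\|g\|_r$;
3. $[e^{-tA_0}v]_r\le\exp\{Mt-t/(3\tau)\}\,[v]_r$ for $t\ge0$.

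Part 3 allows exponential growth, whereas the semigroup decays exponentially in the Hilbert norm on $Q\mathfrak G$. Interpolation preserves the decay for exponents slightly above 2, in the spirit of Meyers (1963).

**Proposition 2.** Suppose that Assumption 2 and (3) hold, with $\mathfrak M$ of any dimension.

1. $M^{-1}I\le C\le MI$.
2. There is an $r>2$, depending only on $K$, such that for all $a\in\mathfrak L$ and all $i$,
$$\|(\Delta a)_i\|\le M\|a_i\|+M\rho_i\|a\|_r. \tag{6}$$
3. For any $r\in\{4,8,16,\dots\}$, inequality (6) holds whenever $\tau$ is below a positive constant depending only on $K$ and $r$.

## 4. Additive Conditional Independence and Conditional Independence

### 4.1. Sparsity of the Discrepancy

By duality, Proposition 2 controls the action of $\Delta$ on one function of $X^i$ at a time. The norms of different blocks may be attained at different functions, and $\mathfrak L_i$ can have infinite dimension. The next lemma overcomes this difficulty.

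**Lemma 5.** Under Assumptions 1 and 2, the row operators $(C_{ij})_{j\ne i}$ and $(\Delta_{ij})_{j\ne i}$ have trace norm at most $Ms_i$.

We can now state the main result.

**Theorem 1.**

1. Under Assumptions 1 and 2, there is a $q\in(1,2)$, depending only on $K$, such that for every $i$,
$$\Big(\sum_{j\ne i}\|\Theta_{ij}+\Psi_{ij}\|_{\rm HS}^q\Big)^{1/q}\le Ms_i .$$
2. For every $q>1$ there are constants $\tau_q,M_q>0$ such that, if $\|J\|\le\tau_q$, then for every $i$ and every $e\in\mathfrak L_i$,
$$\Big(\sum_{j\neq i}\|\Delta_{ji}e\|^q\Big)^{1/q}\le M_qs_i\|e\|.$$

### 4.2. Recovery of the Graph

Theorem 1 limits the number of large discrepancies. The next theorem limits their size.

**Theorem 2.** Under Assumptions 1 and 2, for all $i\ne j$,
$$\|\Theta_{ij}+\Psi_{ij}\|\le M\big(s_i^2+s_j^2+\|J_{ij}\|\big)^2 .$$

To translate these bounds into statements about graphs, we take the edges to have comparable strength.

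**Assumption 3.** The CI graph has maximum degree $d\ge1$, and $J_{ij}=0$ for $(i,j)\notin\mathrm E$. For some $\lambda>0$, every edge satisfies $\|\Psi_{ij}\|\ge\lambda$ and $\|J_{ij}\|\le K\lambda$.

Assumptions 1 and 3 force $\lambda\le Kd^{-1/2}$, and the example after Proposition 1 attains this order.

**Corollary 1.** Suppose that Assumptions 1 through 3 hold. Let $\theta_{ij}$ be any numbers within $\lambda/4$ of $\|\Theta_{ij}\|$, and let $\hat{\mathrm E}=\{(i,j):i\ne j,\ \theta_{ij}>\lambda/2\}$.

1. For every $i$, the sets $\hat{\mathrm E}$ and $\mathrm E$ disagree on at most $Md^{q/2}$ pairs $(i,j)$, where $q<2$ is the exponent in part 1 of Theorem 1.
2. If $\lambda\le d^{-2/3}/M$, then $\hat{\mathrm E}=\mathrm E$.

Part 1 counts false and missed edges together. As $d\to\infty$, their number at every vertex is a vanishing fraction of $d$, uniformly in $p$.

### 4.3. Sharpness

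**Proposition 3.** The following statements hold among Ising networks that satisfy Assumptions 1 and 2 with $K=2$.

1. There is a $c>0$ such that, for all large $d$ and all $0<\lambda\le cd^{-1/2}$, some network satisfying Assumption 3 has $\|\Theta_{ij}\|\le2\lambda$ on every edge and $\|\Theta_{ij}\|\ge d^2\lambda^4$ on a nonadjacent pair.
2. Inequality (1) fails for every $q<1$.

In the first network, no threshold recovers the graph once $\lambda^3>2/d^2$. Hence the exponent $2/3$ in Corollary 1 is exact, and some errors must be allowed for stronger edges. For binary vertices, $\mathfrak L_i$ has dimension one. Part 2 of Theorem 1 then gives (1) with $q$ arbitrarily close to the limit $q=1$, provided that $\|J\|$ is small.

## 5. Estimation

We use the regularized correlation operators of Li and Solea (2018), computed with the marginal kernels

$$\tilde\kappa_i=1/(2-\kappa_i)=\sum_{m\ge0}2^{-m-1}\kappa_i^m .$$

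Let $\tilde{\mathfrak M}_i$ be the RKHS of $\tilde\kappa_i$, and let $S_i:\tilde{\mathfrak M}_i\to\mathfrak L_i$ map $f$ to $f-Ef(X^i)$. The next lemma shows that no separate smoothness assumption is needed.

**Lemma 6.** Under Assumptions 1 and 2, for all $i\ne j$ and integers $l\ge1$ there is an operator $G_l:\mathfrak L_j\to\tilde{\mathfrak M}_i$ with
$$\|G_l\|_{\rm HS}\le M^l,\qquad\|C_{ij}-S_iG_l\|_{\rm HS}\le Me^{-l/M}.$$

Given $n$ independent copies of $X$, let $\hat\Sigma_{jk}$ be the sample covariance operators for these kernels. For $\epsilon\in(0,1)$, put $\hat C_{kk}=I$ and

$$\hat C_{jk}=(\hat\Sigma_{jj}+\epsilon I)^{-1/2}\hat\Sigma_{jk}(\hat\Sigma_{kk}+\epsilon I)^{-1/2},\qquad j\ne k .$$

Since $p$ may exceed $n$, we invert $\hat C$ by a constrained D-trace criterion (Zhang and Zou 2014; Tao, Li, and Xue 2021). For each $i$, minimize

$$\sum_{j,k}\operatorname{tr}(F_j^*\hat C_{jk}F_k)+2\sum_{j\ne i}\operatorname{tr}(F_j^*\hat C_{ji})\quad\text{subject to}\quad\sum_k\|F_k\|_{\rm HS}\le R \tag{7}$$

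over operators $F_k:\tilde{\mathfrak M}_i\to\tilde{\mathfrak M}_k$. For $j\ne i$, let $\hat\Theta_{ji}$ be the $j$th block of a minimizer.

The problem is convex because $\hat C\ge0$. Projecting onto the spans of the observed features increases neither the objective nor the norms in the constraint, so each block can be represented by an $n\times n$ matrix.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that the CI graph has degrees at most $d$, where $d\ge1$. Let $\delta,\alpha\in(0,1)$. There are $\epsilon$ and $R$, depending only on $(K,d,\delta)$, such that if
$$n\ge M(d/\delta)^M\log(p/\alpha),$$
then with probability at least $1-\alpha$,
$$\max_{i\ne j}\big|\,\|\hat\Theta_{ij}\|-\|\Theta_{ij}\|\,\big|\le\delta .$$

Taking $\delta=\lambda/(4K)$ gives the following guarantee for the CI graph.

**Corollary 2.** Suppose that Assumptions 1 through 3 hold and $n\ge M(4Kd/\lambda)^M\log(p/\alpha)$. With probability at least $1-\alpha$, the graph $\{(i,j):i\neq j,\ \|\hat\Theta_{ij}\|>\lambda/2\}$ satisfies both conclusions of Corollary 1.

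## 6. Discussion

ACI has mainly been justified by the semigraphoid axioms and by its computational convenience. Our results add a probabilistic justification. In a well-conditioned pairwise network with many comparable edges at each vertex, the thresholded FAPO estimates the CI graph itself. It does so with marginal kernels, and with a sample size that does not depend on the dimension of the curves. For finite state spaces, the same results justify mean-field inversion of the covariance matrix without assuming random couplings or a tree-like graph.

The scope has several limits. The comparison concerns the thresholded operator, since $\Theta_{ij}$ is usually small rather than zero on a nonadjacent pair. The model is pairwise, its features are bounded, and the curves are fully observed. Some restriction on higher-order interactions is unavoidable, because three dependent variables can be pairwise independent. Assumption 2 excludes networks with several macroscopic phases. Finally, our constants deteriorate quickly with $K$, so the theorems describe scaling and do not supply practical tuning values.

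Two questions remain open. We do not know whether the exponent $q$ in (1) can be chosen independently of $K$. We also do not know whether recovery is exact at strength $d^{-1/2}$ when the signs of the interactions are random.

## Supplementary Materials

### S.1. Proofs for Sections 2 and 3

**Proof of Lemma 1.** The Hessian of $b\mapsto\log Ee^{\langle b,\phi\rangle}$ is the variance operator of $\phi$ under the tilt, so it lies between $0$ and $KI$. This proves the first claim. It also shows that tilting by $b$ moves $E\phi$ by at most $K\|b\|$.

The laws of $X^{-k}$ given $X^k=x$ and given $X^k=x'$ differ by a tilt of norm at most $2K$. Hence $\|E(\phi\mid X^k=x)-E\phi\|\le2K^2+2$. The density of the tilted marginal relative to $P_k$ is therefore at most
$$E(e^{\langle b,\phi-E\phi\rangle}\mid X^k=x)\le\exp\{K\|b\|^2/2+(2K^2+2)\|b\|\}.\qquad\square$$

**Proof of Lemma 2.** *Part 1.* We use the conservation of variance under stochastic localization (Chen and Eldan 2022). Let $Z_u=u\phi(X)+W_u$, where $W$ is an independent Brownian motion in $\mathfrak M$. Given the path up to time $u$, the law of $X$ is proportional to $e^{\langle Z_u,\phi\rangle-u\|\phi\|^2/2}P$, which has the form (2).

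For bounded $F=F(X)$, the martingale $E(F\mid Z_u)$ has quadratic variation rate
$$\|\operatorname{cov}(F,\phi\mid Z_u)\|^2\le K\operatorname{var}(F\mid Z_u).$$
Gronwall's inequality gives $E\operatorname{var}(F\mid Z_u)\ge e^{-Ku}\operatorname{var}F$.

Take $u=3\tau\le6K$. Jointly with $X$, the vector $Y$ has the law of $NZ_u/u+(N-N^2/u)^{1/2}\xi'$, where $\xi'$ is an independent standard Gaussian vector. Thus $E\operatorname{var}(F\mid Y)\ge e^{-Ku}\operatorname{var}F$.

Equivalently, the map $F\mapsto E(F\mid Y)$ has squared norm at most $1-e^{-Ku}$ on mean-zero functions. So does its adjoint. By the Gaussian Poincaré inequality,
$$\operatorname{var}f(Y)\le e^{Ku}E\operatorname{var}\{f(Y)\mid X\}\le ue^{Ku}E\|\nabla f\|^2 .$$
The conditional statement is the case in which $\nu_k$ is a point mass.

For $r\ge4$ and $Ef=0$, apply the Poincaré inequality to $|f|^{r/2}$:
$$E|f|^r\le(E|f|^{r/2})^2+\gamma(r/2)^2E(|f|^{r-2}\|\nabla f\|^2).$$
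Hölder's inequality and induction on $r$ give the moment bound for bounded $f$. Truncation gives the general case.

*Part 2.* Let $\pi_x$ be the density of $Y$ given $X^k=x$. Then $\pi_x\propto e^{\langle b,y\rangle}\pi_{x'}$, where $b=\phi_k(x)-\phi_k(x')$ and $\|b\|\le2$. An exponential tilt of $Y$ tilts $X$ and shifts $\xi$. Under every such tilt, therefore, $\operatorname{var}Y\le\sigma^2I$ with $\sigma^2=3\tau+9\tau^2K$.

The function $m\mapsto\log\int\pi_x^m\pi_{x'}^{1-m}$ vanishes at $0$ and $1$, and its second derivative is at most $4\sigma^2$. It is thus at most $2\sigma^2m(m-1)$ for $m\notin(0,1)$. For these $m$, the map $t\mapsto t^{1-m}$ is convex. Averaging over $x'\sim P_k$ and applying Jensen's inequality proves the claim. $\square$

**Proof of Lemma 3.** The law of $X^k$ given $Y$ is $w_k(\cdot,Y)P_k$. Hence
$$E\operatorname{var}(g_k\mid Y)=\tfrac12\iint\{g_k(x)-g_k(x')\}^2\,E\{w_k(x,Y)w_k(x',Y)\}\,P_k(dx)P_k(dx').$$
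By the Jensen and Cauchy–Schwarz inequalities, the inner expectation is at least $1/\sup_xEw_k(x,Y)^{-2}$. Lemma 2 gives $M^{-1}I\le\Gamma\le I$.

The law of total covariance and (4) yield $C=\Gamma+B^*A^{-1}B$. Both $B^*A^{-1}B$ and $\Pi'$ lie between $0$ and $\gamma I$. This proves the bounds.

Now write $A^{-1}Bg=b+v$, where $b$ is constant and $v\in Q\mathfrak G$. Applying (4) to a linear function $\langle e,y\rangle$ gives
$$\langle e,b\rangle=\operatorname{cov}\{\langle e,Y\rangle,g(X)\}=\langle e,N\Phi^*Cg\rangle .$$
Thus $b=N\Phi^*Cg$. From the definitions, $Db=B\Phi b$ and $B^*b=\Gamma\Phi b$.

Since $QAb=-QDb$, applying $Q$ to $A(b+v)=Bg$ gives $A_0v=QB(g+\Phi b)$. Therefore
$$Cg=\Gamma g+B^*b+B^*v=\Pi(g+\Phi b)=\Pi(g+\Phi N\Phi^*Cg),$$
which is (5). $\square$

**Proof of Lemma 4.** *Part 1.* Regard $e_k(x)=\phi_k(x)/\rho_k$ as a vector in $\mathfrak M$, and let $f_x(y)=\langle e_k(x),v(y)\rangle$. Then $Ef_x(Y)=0$ and $\nabla f_x=(\nabla v)^*e_k(x)$. By the Cauchy–Schwarz inequality and Lemma 2,
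$$|E\{f_x(Y)\mid X^k=x\}|=|E\{w_k(x,Y)f_x(Y)\}|\le M(E\|\nabla f_x(Y)\|^r)^{1/r}.$$
The conditional moment inequality of Lemma 2 now gives
$$E\{|f_x(Y)|^r\mid X^k=x\}\le ME\|\nabla f_x(Y)\|^r+ME\{\|\nabla f_x(Y)\|^r\mid X^k=x\}.$$

Integrate over $x$ and sum over $k$. With $\tilde X$ an independent copy of $X$, the sum in part 1 is at most
$$ME\sum_k\|\nabla v(Y)^*e_k(\tilde X^k)\|^r+ME\sum_k\|\nabla v(Y)^*e_k(X^k)\|^r .$$
In each sum, the vectors $e_k$ are orthogonal and have norm at most one. For such vectors and any matrix $H$, Jensen's inequality gives $\sum_k\|H^*e_k\|^r\le\operatorname{tr}(HH^*)^{r/2}$. This proves part 1.

*Part 2.* Let $f$ be a bounded function of $x^k$, and let bars denote conditional means given $Y=y$. The derivative of $\operatorname{cov}(f,\phi_k\mid Y=y)$ in $y_k$ is
$$E\{(f-\bar f)(\phi_k-\bar\phi_k)\otimes(\phi_k-\bar\phi_k)\mid Y=y\}. \tag{8}$$
Its trace norm is at most $8E(|f|\mid Y=y)$.

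The Jacobian of $QBg$ is block diagonal, with blocks (8) for $f=g_k$. By Minkowski's inequality and Lemma 2, the variable
$$E(|g_k|\mid Y)=\int|g_k(x)|\,w_k(x,Y)\,P_k(dx)$$
has $L_r$ norm at most $M\|g_k\|$. Summing the $r$th powers proves part 2.

*Part 3.* The Jacobian of $QDv$ is $D\nabla v$ plus a block-diagonal operator. The $k$th block is (8) with $f=\langle\phi_k,v_k(y)\rangle$. By Jensen's inequality and part 1,
$$[QDv]_r\le M[v]_r. \tag{9}$$

Let $Y_t$ solve $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dW_t$ with $Y_0=y$. Since $\nabla^2U\ge-I$, we have $\|\partial Y_t/\partial y\|\le e^t$. Moreover,
$$\nabla(e^{-tL}v)(y)=E\{\nabla v(Y_t)\,\partial Y_t/\partial y\}.$$
The diffusion preserves $e^{-U}$, and $\|e^{-tN^{-1}}\|\le e^{-t/(3\tau)}$. Hence $T_t=e^{-tN^{-1}}e^{-tL}$ satisfies
$$[T_tv]_r\le e^{t-t/(3\tau)}[v]_r. \tag{10}$$

Both $T_t$ and $QD$ act boundedly on the space of bounded mean-zero fields with bounded continuous Jacobian. The Dyson expansion
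$$e^{-tA_0}v=\sum_{m\ge0}\int_{0<t_1<\cdots<t_m<t}T_{t-t_m}QD\,T_{t_m-t_{m-1}}\cdots QD\,T_{t_1}v\;dt_1\cdots dt_m$$
therefore converges uniformly, together with its Jacobian. By (9) and (10), its $m$th term has seminorm at most $e^{t-t/(3\tau)}(Mt)^m[v]_r/m!$. Summing over $m$ proves part 3. $\square$

**Proof of Proposition 2.** First let $\mathfrak M$ have finite dimension. Part 1 is then contained in Lemma 3.

We use the Riesz–Thorin theorem for $\ell^r$ sums of Hilbert spaces (Bergh and Löfström 1976, chap. 5). If $1/r=(1-\vartheta)/2+\vartheta/r_1$ with $\vartheta\in[0,1]$, then
$$\|T\|_{r\to r}\le\|T\|_{2\to2}^{1-\vartheta}\,(2\|T\|_{r_1\to r_1})^{\vartheta}. \tag{11}$$
The factor 2 accounts for complexification.

Let $\varrho=\operatorname{diag}(\rho_k)$ and $\Xi_t=\varrho^{-1}B^*e^{-tA_0}QB$, so that $\varrho^{-1}\Pi'=\int_0^\infty\Xi_t\,dt$. The Cauchy–Schwarz inequality gives
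$$\|(B^*v)_k\|^2\le E\langle\phi_k(X^k),v_k(Y)\rangle^2 .$$
Combining this with the lower bound on $A_0$ and with Lemma 4, we obtain
$$\|\Xi_t\|_{2\to2}\le e^{-t/\gamma},\qquad\|\Xi_t\|_{r\to r}\le Me^{Mt-t/(3\tau)}\quad(r=4,8,\dots). \tag{12}$$

By (11), there is an $r_1\in(2,4)$, depending only on $K$, such that $\|\Xi_t\|_{r\to r}\le Me^{-t/(2\gamma)}$ for $2\le r\le r_1$. For these $r$, the operators $\varrho^{-1}\Pi'$ and $\Pi$ have norm at most $M$.

By Lemma 3, $I-\Pi/(1+\gamma)$ has norm at most $1-1/M$ when $r=2$. Its norm is at most $M$ when $r=r_1$. A second use of (11) bounds its norm away from one for some $r\in(2,r_1)$ depending only on $K$. The Neumann series then gives
$$\|\Pi^{-1}\|_{r\to r}\le M,\qquad\|\varrho^{-1}\Pi'\|_{r\to r}\le M. \tag{13}$$

If instead $r\in\{4,8,\dots\}$ is given and $\tau$ is small, then (12) gives $\|\varrho^{-1}\Pi'\|_{r\to r}\le M\tau$. Since $\Gamma^{-1}$ is block diagonal and bounded, (13) follows from a Neumann series in this case too.

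In either case, let $h=\Pi^{-1}a$. Then $\Gamma_{ii}h_i=a_i-(\Pi'h)_i$, so (13) gives
$$\|h_i\|\le M\|a_i\|+M\rho_i\|a\|_r .$$
By (5), $(\Delta a)_i=h_i-2\tau\Phi_i\Phi_i^*a_i$. This proves (6).

For general $\mathfrak M$, separability provides measurable maps $t_{km}:\mathcal H_k\to\mathcal H_k$ with finite range such that $\phi_k\circ t_{km}\to\phi_k$ pointwise as $m\to\infty$. Replace $\phi_k$ by $\phi_k\circ t_{km}$, and compress $J$ to the span of the new features. Condition (3) is preserved. So is Assumption 2, as one sees by pushing the base measures forward by $t_{km}$.

For fixed $p$, the densities in (2) converge pointwise and are uniformly bounded above and below. Take a bounded $g$, centered under each approximating law. The components of $g$, $Cg$, and $\Psi Cg$ then converge boundedly. With $a=Cg$, we have $\Delta a=g+\Psi Cg$, so part 1 and (6) pass to the limit. Bounded $g$ are dense, and part 1 shows that $C$ is onto. This completes the proof. $\square$

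**Proof of Proposition 1.** The preceding approximation keeps the spectrum in the given interval, so we may assume that $\mathfrak M$ has finite dimension. Let $\omega<\omega'<1$. Perform the augmentation with $N=J+cI$, where $c$ is chosen so that $0<N\le\omega'I$.

Then $\nabla^2U\ge(1/\omega'-1)I$, so $Y$ has Poincaré constant at most $\omega'/(1-\omega')$ by the Brascamp–Lieb inequality. The gradient of $E(\langle b,\phi\rangle\mid Y=y)$ is $Db$. Hence
$$\operatorname{var}\langle b,\phi\rangle\le E\langle b,Db\rangle+\frac{\omega'}{1-\omega'}E\|Db\|^2\le\frac{\|b\|^2}{1-\omega'}.$$
Let $\omega'\downarrow\omega$. $\square$

### S.2. Proofs for Section 4

If $s_i=0$, then $X^i$ is independent of the other vertices and the claims about vertex $i$ are trivial. We assume that $s_i>0$.

**Proof of Lemma 5.** Let $P^\circ$ be the network with vertex $i$ deleted, and put
$$H=\sum_{k\ne i}J_{ik}\{\phi_k(X^k)-E^\circ\phi_k\},\qquad Z(x)=E^\circ e^{\langle\phi_i(x),H\rangle}.$$
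By Lemma 1, $1\le Z\le\bar Z$, where $\bar Z=e^{K^3/2}$. For $g$ with $g_i=0$, let $G=g(X)-E^\circ g(X)$. Up to an additive constant,
$$(Cg)_i(x)=E^\circ\{G\,e^{\langle\phi_i(x),H\rangle}\}/Z(x). \tag{14}$$

For every $x$, the law $P^\circ$ is a tilt of the law of $X^{-i}$ given $X^i=x$, by a vector of norm at most $K$. Applying Lemma 1 and averaging over $x$ gives $P_k^\circ\le MP_k$. Part 1 of Proposition 2, applied to $P^\circ$, then yields
$$E^\circ G^2\le M\|g\|_2^2. \tag{15}$$

We next bound the moments of $H$. Under any tilt of $P^\circ$, part 1 of Proposition 2 gives $\operatorname{var}\langle e,H\rangle\le M\sum_kE\langle e,J_{ik}\phi_k\rangle^2$. Summing over an orthonormal basis shows that $\operatorname{tr}\operatorname{var}H\le\beta$, where $\beta=Ms_i^2$.

Restrict $\Lambda(z)=\log E^\circ e^{\langle z,H\rangle}$ to a finite-dimensional subspace. It is nonnegative and convex, and its Hessian has trace at most $\beta$. Consequently $\|\nabla\Lambda\|^2\le2\beta\Lambda$.

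Let $W$ be a Brownian motion in that subspace, and let $u(t)=1/(1/2+\beta t)$. By Itô's formula, the drift of $\exp\{u(t)\Lambda(W_t)\}$, divided by its value, is
$$-\beta u^2\Lambda+\tfrac12u\operatorname{tr}\nabla^2\Lambda+\tfrac12u^2\|\nabla\Lambda\|^2\le\beta .$$
At $t=1/(2\beta)$ we have $u=1$, and so $Ee^{\Lambda(W_t)}\le e^{1/2}$. Integrating out $W_t$ and letting the subspace increase gives
$$E^\circ\exp\{\|H\|^2/(4\beta)\}\le2,\qquad E^\circ\|H\|^{2m}\le2\,m!\,(4\beta)^m. \tag{16}$$

Expand the exponential in (14). The term of order zero vanishes. The term of order $m$ is the composition of the maps
$$G\mapsto E^\circ(GH^{\otimes m})/m!\qquad\text{and}\qquad T\mapsto\langle T,\phi_i^{\otimes m}\rangle/Z .$$
Their Hilbert–Schmidt norms are at most $(E^\circ\|H\|^{2m})^{1/2}/m!$ and $1$, respectively. By (15), (16), and $s_i\le K$, the row $(C_{ij})_{j\ne i}$ has trace norm at most
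$$M\sum_{m\ge1}(4\beta)^{m/2}/\sqrt{m!}\le Ms_i .$$

For $j\ne i$, the identity $C\Theta=I$ gives $\Theta_{ij}=-\sum_{k\ne i}C_{ik}\Theta_{kj}$. The row $(\Theta_{ij})_{j\ne i}$ therefore obeys the same bound. Finally, $(\Psi_{ij})_{j\ne i}$ is the product of $\Phi_i$ and $(J_{ij}\Phi_j^*)_{j\ne i}$, whose Hilbert–Schmidt norms are at most $1$ and $s_i$. $\square$

**Proof of Theorem 1.** Suppose that $\|J\|\le\tau_0\le K$, and let $\rho=\min(1,s_i/\tau_0)$. Multiply $\phi_i$ by $\rho$, and divide the $i$th row and column of $J$ by $\rho$. This leaves $P$, $C$, and $\Psi$ unchanged, and it preserves Assumption 2.

The $i$th row of the new $J$ has norm at most $\tau_0$, so the new $J$ has norm at most $2\tau_0$. Thus (3) holds with $\tau=2\tau_0$ and $\rho_i=\rho$. Apply (6) to all $a$ with $a_i=0$. By duality, with $q_0=r/(r-1)<2$,
$$\Big(\sum_{j\ne i}\|\Delta_{ji}e\|^{q_0}\Big)^{1/q_0}\le\frac{Ms_i}{\tau_0}\|e\|,\qquad e\in\mathfrak L_i. \tag{17}$$

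For part 2, choose $r\in\{4,8,\dots\}$ so that $q_0\le q$, and take $\tau_0$ small. Proposition 1 supplies Assumption 2 with $K=2$, and part 3 of Proposition 2 applies.

For part 1, take $\tau_0=K$. Let $\{e_l\}$ be an orthonormal basis of $\mathfrak L_i$ consisting of singular vectors of the column $(\Delta_{ji})_{j\ne i}$. Its singular values $\sigma_l=(\sum_{j\ne i}\|\Delta_{ji}e_l\|^2)^{1/2}$ sum to at most $Ms_i$, by Lemma 5.

Put $q=1+q_0/2<2$. By the subadditivity of $t\mapsto t^{q/2}$, the Cauchy–Schwarz inequality, and (17),
$$\sum_{j\ne i}\|\Delta_{ji}\|_{\rm HS}^q\le\sum_l\sum_{j\ne i}\|\Delta_{ji}e_l\|^{1+q_0/2}\le\sum_l\sigma_l\,(Ms_i)^{q_0/2}\le(Ms_i)^q .$$
Since $\Delta_{ij}=\Delta_{ji}^*$, the proof is complete. $\square$

**Proof of Theorem 2.** Put $s=\max(s_i,s_j)$ and $\eta=\|J_{ij}\|$. Let $P^\circ$ now be the network with both $i$ and $j$ deleted. For $l\in\{i,j\}$, define
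$$h_l=s^{-1}\Big\langle\phi_l,\sum_{k\ne i,j}J_{lk}(\phi_k-E^\circ\phi_k)\Big\rangle,\qquad h_0=\eta^{-1}\langle\phi_i,J_{ij}\phi_j\rangle ,$$
with $h_0=0$ if $\eta=0$. Absorb the centering terms into $\nu_i$ and $\nu_j$, and let $P^\star=\nu_i\times\nu_j\times P^\circ$.

For $z=(z_0,z_i,z_j)\in\mathbb C^3$ near zero, let $P_z$ be the normalized complex measure proportional to $e^{z\cdot h}P^\star$. The true law corresponds to $z=(\eta,s,s)$. Let $\mathfrak L^\star$ be the complexified space $\mathfrak L$ of $P^\star$. Let $C(z)$ be the operator on $\mathfrak L^\star$ that represents the bilinear covariance form of $P_z$.

*Step 1: analyticity.* Suppose that $\max_l|z_l|\le1$, and fix $(x^i,x^j)$. By Lemma 1, $|e^{z\cdot h}|P^\circ$ is at most $M$ times a tilt of $P^\circ$ by a vector $b$ with $\|b\|\le2$.

Let $g\in\mathfrak L^\star$ be supported outside $\{i,j\}$. Under this tilt, $g(X)$ has variance at most $M\|g\|_2^2$, by Lemma 1 and Proposition 2. Its mean is at most $M\|g\|_2$ in modulus. Indeed, the mean vanishes at $b=0$, and its derivative along the segment to $b$ is a covariance with $\langle b,\phi\rangle$.

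Restoring the components $g_i$ and $g_j$, we obtain, for all $g\in\mathfrak L^\star$,
$$E^\star|e^{z\cdot h}|\le M,\qquad E^\star\{|g(X)|^2|e^{z\cdot h}|\}\le M\|g\|_2^2 .$$

The unnormalized moments of order at most two are therefore bounded holomorphic functions on the unit polydisc. At $z=0$, the normalizing constant is one and $C(0)\ge M^{-1}I$. By Cauchy's estimates, there is a radius $\delta_0\in(0,1)$, depending only on $K$, within which the normalizing constant has modulus at least $1/2$ and $\|C(z)^{-1}\|\le M$.

Let $\Psi^\star:\mathfrak L_i^\star\to\mathfrak L_j^\star$ be the integral operator whose kernel is the doubly centered $h_0$. Then
$$F(z)=\{C(z)^{-1}\}_{ji}+z_0\Psi^\star$$
is holomorphic and bounded by $M$ on the polydisc of radius $\delta_0$.

*Step 2: order of vanishing.* Fix $z_j$ and set $z_0=z_i=0$. Then $P_z$ is the product of $\nu_i$ and a measure on the remaining vertices. Hence $C(z)=I\oplus C_{-i,-i}(z)$ and $F(z)=0$.

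Let $e\in\mathfrak L_i^\star$, let $g'$ satisfy $g'_i=0$, and let $l\in\{0,i\}$. At the point just described,
$$\frac{\partial}{\partial z_l}\operatorname{cov}_z\{g'(X),e(X^i)\}=\operatorname{cov}_z\Big\{g'(X),\int e(x)h_l(x,X^{-i})\,\nu_i(dx)\Big\}.$$
Up to a constant, the integral is an additive function $g^{(l)}$ of $X^{-i}$. Its $j$th component is $0$ for $l=i$ and $\Psi^\star e$ for $l=0$.

Thus $\partial_lC_{-i,i}\,e=C_{-i,-i}\,g^{(l)}$, and so $\partial_l(C^{-1})_{-i,i}\,e=-g^{(l)}$. It follows that $\partial_0F=\partial_iF=0$ at this point.

The same argument applies with $i$ and $j$ exchanged, because $C(z)$ is symmetric. Every monomial $z_0^az_i^bz_j^c$ in the Taylor series of $F$ therefore has $a+b\ge2$ and $a+c\ge2$. In particular, $2a+b+c\ge4$.

*Step 3: conclusion.* Let $t=(s^2+\eta)^{1/2}$. If $t\ge\delta_0$, the theorem follows from $\|\Delta\|\le M$. Otherwise, consider
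$$\zeta\mapsto F(\zeta^2\eta/t^2,\ \zeta s/t,\ \zeta s/t).$$
This function is bounded by $M$ for $|\zeta|<\delta_0$ and vanishes to order four at zero. The Schwarz lemma gives $\|F(\eta,s,s)\|\le Mt^4$.

For $l\in\{i,j\}$, the density $\chi_l=dP_l/d\nu_l$ is at most $M$, by Step 1. The definitions give $\Delta_{ji}e=F(\eta,s,s)(\chi_ie)$ modulo constants, for $e\in\mathfrak L_i$. Therefore $\|\Delta_{ji}\|\le Mt^4$. $\square$

**Proof of Corollary 1.** A misclassified pair has $\|\Delta_{ij}\|\ge\lambda/4$, and Assumption 3 gives $s_i\le K\sqrt d\,\lambda$. By Theorem 1, vertex $i$ belongs to at most $(4Ms_i/\lambda)^q\le Md^{q/2}$ such pairs. By Theorem 2, $\|\Delta_{ij}\|\le M(d^2\lambda^4+\lambda^2)$. This is less than $\lambda/4$ when $\lambda d^{2/3}$ is sufficiently small. $\square$

**Proof of Proposition 3.** Take variables with values $\pm1$, and let $\phi_i(x)=x$. The network has hubs $x_0,\dots,x_m$ and leaves $z_{jk}$, where $1\le j\le m$ and $1\le k\le\ell$. Its potential is
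$$\sum_{j,k}z_{jk}(\mu x_0+\mu'x_j),\qquad0<\mu\le\mu' .$$
The leaves have uniform base measures. Those of the hubs are chosen so that every hub has mean $1/2$, which is possible because the mean map of an Ising model is onto the open cube. We have $\|J\|\le\mu\sqrt{m\ell}+\mu'\sqrt\ell$. When this is at most $1/4$, Assumptions 1 and 2 hold with $K=2$.

Summing out the leaves gives an Ising model on a star with center $x_0$ and coupling
$$\theta=\frac\ell2\log\frac{\cosh(\mu+\mu')}{\cosh(\mu-\mu')}=\ell\mu\mu'\{1+O(\mu'^2)\}.$$

Given the hubs, the leaves are independent, and their conditional means are exactly linear:
$$\tanh(\mu x_0+\mu'x_j)=\beta x_0+\beta'x_j .$$
Here $\beta/\mu$, $\beta'/\mu'$, and the residual variance $v$ of a leaf are all $1+O(\mu'^2)$.

By block inversion, the entries of the inverse covariance matrix on the edges are $-\beta/v$ and $-\beta'/v$. Its $(0,j)$ entry is $\ell\beta\beta'/v$ plus the corresponding entry for the hubs alone. Since the hubs form a star and regressions on $x_0$ are affine, the latter entry can be computed from the pair $(x_0,x_j)$.

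Write $\operatorname{cov}(x_0,x_j)=9u/16$. The log odds ratio of this pair gives
$$4\theta=\log(1+u/4)+\log(1+9u/4)-2\log(1-3u/4),$$
so $u=\theta+\theta^2/2+O(\theta^3)$. The entry for the pair is $-u+O(u^3)$. Multiplying by the two standard deviations, we find that the nonadjacent pair $(0,j)$ satisfies
$$\|\Theta_{0j}\|=\tfrac38\theta^2\{1+O(\theta+\mu'^2/\theta)\}. \tag{18}$$

For part 1, take $m=1$, $\ell=d$, and $\mu=\mu'=2\lambda$. On each edge, both $\|\Psi_{ij}\|$ and $\|\Theta_{ij}\|$ equal $\sqrt3\lambda\{1+O(\lambda^2)\}$. By (18),
$$\|\Theta_{01}\|=6d^2\lambda^4\{1+O(d\lambda^2+1/d)\}.$$

For part 2, take $\mu=c/\sqrt{m\ell}$ and $\mu'=c/\sqrt\ell$ with $c$ small, and let $\ell\to\infty$. Then $s_0=c$ and $\theta\to c^2/\sqrt m$. By (18), $\sum_{j=1}^m\|\Delta_{0j}\|^q\asymp m^{1-q}$, which is unbounded when $q<1$. $\square$

### S.3. Proofs for Section 5

**Proof of Lemma 6.** In (14), replace $1/Z$ by the polynomial
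$$\pi_l(Z)=\bar Z^{-1}\sum_{m<l}(1-Z/\bar Z)^m ,$$
and let $G_lg$ be the resulting function of $x$. Since $|1/Z-\pi_l(Z)|\le(1-1/\bar Z)^l$, the approximation bound follows from (15) and (16).

For $h\in\mathfrak M_i$, the function $\langle\phi_i,h\rangle^m$ has norm at most $2^{(m+1)/2}\|h\|^m$ in $\tilde{\mathfrak M}_i$. Hence $e^{\langle\phi_i,h\rangle}$ has norm at most $\sqrt2e^{\sqrt2\|h\|}$. If $H_1,\dots,H_m$ are independent copies of $H$, then
$$Z^me^{\langle\phi_i,h\rangle}=E^\circ e^{\langle\phi_i,\,h+H_1+\cdots+H_m\rangle}.$$
By (16), the function $\pi_l(Z)e^{\langle\phi_i,h\rangle}$ therefore has norm at most $M^le^{\sqrt2\|h\|}$. Using (15) and (16) once more gives $\|G_l\|_{\rm HS}\le M^l$. $\square$

**Proof of Theorem 3.** *Step 1: change of geometry.* The population covariance operators are $\Sigma_{jk}=S_j^*C_{jk}S_k$. Write the polar decomposition as $S_k=O_k\Sigma_{kk}^{1/2}$, and let $O=\operatorname{diag}(O_k)$.

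By Lemma 6, the range of $C-I$ lies in the range of the partial isometry $O$. The same holds for $\Theta-I=-(C-I)\Theta$. Hence
$$C^0=I+O^*(C-I)O\qquad\text{has inverse}\qquad\Theta^0=I+O^*(\Theta-I)O .$$
These operators satisfy the same spectral bounds as $C$ and $\Theta$, and their off-diagonal blocks have the same norms.

*Step 2: error in each block.* The population version of $\hat C_{jk}$ is $T_jC^0_{jk}T_k$, where $T_k=\Sigma_{kk}^{1/2}(\Sigma_{kk}+\epsilon I)^{-1/2}$. Since $\|(I-T_j)\Sigma_{jj}^{1/2}\|\le\sqrt\epsilon$, Lemma 6 gives
$$\|(I-T_j)C_{jk}^0\|_{\rm HS}\le Me^{-l/M}+\sqrt\epsilon\,M^l .$$
Taking $l$ to be a small multiple of $\log(1/\epsilon)$, rounded up, bounds the bias by $M\epsilon^{1/M}$.

The kernels $\tilde\kappa_i$ are bounded by one. The bounded differences inequality and a union bound show that, with probability at least $1-\alpha$,
$$\max_{j,k}\|\hat\Sigma_{jk}-\Sigma_{jk}\|_{\rm HS}\le M\sqrt{\log(p/\alpha)/n}.$$
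On positive operators, the map $\Sigma\mapsto(\Sigma+\epsilon I)^{-1/2}$ is $\epsilon^{-3/2}$-Lipschitz in the operator norm. On this event, therefore,
$$\eta:=\max_{j\ne k}\|\hat C_{jk}-C^0_{jk}\|_{\rm HS}\le M\epsilon^{1/M}+M\epsilon^{-2}\sqrt{\log(p/\alpha)/n}. \tag{19}$$

*Step 3: inversion.* Let $F^0$ be the $i$th column of $\Theta^0-I=-\Theta^0(C^0-I)$. By Lemma 5, $\|F^0\|_{\rm HS}\le M$. With $C^0$ in place of $\hat C$, the objective in (7) equals
$$\operatorname{tr}\{(F-F^0)^*C^0(F-F^0)\}+\text{constant}.$$
On the feasible set, the sample and population objectives differ by at most $(R^2+2R)\eta$.

Form $F^1$ from $F^0$ by keeping block $i$, the blocks of the neighbors of $i$, and the $m$ largest remaining blocks. For a nonneighbor $j$, we have $\Theta_{ji}=\Delta_{ji}$. Theorem 1 therefore gives
$$\|F^1-F^0\|_{\rm HS}^2\le Mm^{1-2/q}.$$
By the Cauchy–Schwarz inequality, $F^1$ is feasible for $R=M\sqrt{d+m+1}$.

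Comparing a minimizer $\hat F$ with $F^1$, and using $M^{-1}I\le C^0\le MI$, we obtain
$$\|\hat F-F^0\|_{\rm HS}^2\le M\{m^{1-2/q}+(d+m+1)\eta\}.$$
This holds for all $i$ simultaneously.

Choose $m$, polynomial in $1/\delta$, so that the first term on the right is at most $\delta^2/2$. By (19), the second term is at most $\delta^2/2$ when $1/\epsilon$ is a suitable polynomial in $d/\delta$ and $n\ge M(d/\delta)^M\log(p/\alpha)$. $\square$
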